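# On Learning Optimized Certainty Equivalents without Full Domain when the Transition Graph Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mortensen and Talebi showed that a risk-averse recursive optimized certainty equivalent (OCE) cannot be PAC-learned from a generative model if its utility $u$ does not have full domain. We ask what happens when the learner is told which transitions are possible, but nothing else about their probabilities. Every OCE then becomes PAC-learnable. For every previously unlearnable utility, we determine the minimax sample complexity of policy learning, up to logarithms and a constant rescaling of the accuracy. Under a mild growth condition we do the same for value learning.

The order of difficulty is reversed for many of these utilities. With $H=1/(1-\gamma)$, every full-domain utility still needs $\Omega(SAH^3/\varepsilon^2)$ samples, whereas the logarithmic utility needs only $\widetilde\Theta(SAH^2/\varepsilon^2)$. For the power utility with relative risk aversion $r$, the exponent of $H$ is $\max\{3-r,2,r\}$.

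## 1 Introduction

Risk-sensitive reinforcement learning (RL) replaces the expected return by a criterion that gives extra weight to bad outcomes. The optimized certainty equivalents of Ben-Tal and Teboulle [2] form a large family of such criteria, one for each concave utility $u$. Applying an OCE at every step preserves the Bellman equation [3].

Mortensen and Talebi [1] classified these objectives by learnability. If $u$ is finite everywhere, a generative model suffices. If $u$ equals $-\infty$ below some level, no sample size suffices at long horizons, unless the OCE is the expectation. This excludes the logarithmic and power utilities. By duality [2], it also excludes robust MDPs with a total variation, Hellinger or reverse Kullback–Leibler penalty and an adversary confined to the nominal support.

Their impossibility proof compares a transition of probability zero with one of tiny probability. In queueing, inventory and navigation models, however, one usually knows which transitions can occur. This leads to our question: *is the transition graph the only obstacle, and how hard are these objectives once it is known?*

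We assume no lower bound on the positive probabilities. The learner may therefore never observe the transitions that matter most, and $u$ may be unbounded on them.

### 1.1 Main Contributions

We add one constraint to the model-based value iteration of [1] and prove a PAC bound for every utility covered by their impossibility theorems (Theorem 1). It holds for value and policy learning over the whole range of $\varepsilon$.

We then prove lower bounds (Theorems 2 and 3). Let $-\xi$ be the left endpoint of the domain of $u$. For utilities of regular growth, both problems have sample complexity

$$\widetilde\Theta\left(\frac{SAH^2}{\varepsilon^2}\Big[u(H)+\sup_{\Theta(\varepsilon/H)\le x<\xi}x^2u'(x-\xi)\Big]\right).$$

For arbitrary growth, an explicit quantity $G(H)$ replaces $u(H)$. The resulting rate is optimal for policy learning when $S\ge H+1$ and $\varepsilon\le1$.

Finally, every full-domain utility needs a number of samples at least cubic in $H$, even with the graph (Theorem 4). We characterize the utilities with a horizon exponent below three (Corollary 2). All of them are unlearnable without the graph.

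### 1.2 Related Work

**Risk-neutral discounted RL.** The minimax rate is $\widetilde\Theta(SAH^3/\varepsilon^2)$ [4, 5, 6]. We use the absorbing-state argument of Agarwal et al. [5] to handle dependence on the data. A quadratic transformation of the value function plays the role that the law of total variance plays in [4].

**Risk-sensitive RL.** The closest work is [1]. Sharper generative-model bounds are known for CVaR [7] and entropic risk [8], whose utilities have full domain. Online and offline learning with OCEs are studied in [9, 10], and the worst-path criterion in [11].

**Robust RL.** Shi et al. [12] found that total variation balls can make learning easier than in the risk-neutral case; see also [13]. Divergence penalties are studied in [14] for offline linear models. Rates slower than $\varepsilon^{-2}$ appear in static robust estimation [15].

**Support information.** Capping a dual variable by a known support endpoint is familiar from bandits [16]. In verification, knowledge of the graph or of a minimum transition probability is a standard assumption [17, 18]. We are not aware of earlier sample complexity bounds for recursive OCEs with a known graph.

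## 2 Setting: Recursive OCE with a Known Graph

**Notations.** We write $H=1/(1-\gamma)$ and use $\|\cdot\|$ for the max-norm. The positive constants $c,C$, and those hidden in asymptotic notation, depend only on $u$ unless stated otherwise. They may change between occurrences.

### 2.1 Optimized Certainty Equivalents

As in [1], $\mathbb U_0$ is the set of closed, concave, nondecreasing $u:\mathbb R\to[-\infty,\infty)$ with $u(0)=0$ and $1\in\partial u(0)$. Its finite-valued members form $\mathbb U_1$. The OCE is

$$\rho(X)=\sup_{\eta\in\mathbb R}\{\eta+\mathbb E\,u(X-\eta)\}.$$

It is monotone and concave, commutes with adding constants, and satisfies $\rho(X)\le\mathbb EX$.

Let $\mathbb U_2$ consist of the $u\in\mathbb U_0$ with $\xi:=-\inf\operatorname{dom}(u)<\infty$ and $u(t_0)<t_0$ for some $t_0>0$. These are the utilities shown to be unlearnable in [1, Theorems 2 and 3]. Every utility outside $\mathbb U_1\cup\mathbb U_2$ gives $\rho=\mathbb E$ [1, Proposition 1].

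For $u\in\mathbb U_2$, fix such a $t_0$ and put $c_0=1-u(t_0)/t_0\in(0,1]$. Let $u'$ be the right derivative. Concavity gives

$$u(t)\le(1-c_0)t,\qquad u'(t)\le1-c_0\qquad(t\ge t_0).\tag{1}$$

The tangent at $t$ has intercept $\varphi(t)=u(t)-tu'(t)\ge0$. Our bounds involve two finite quantities:

$$G(H)=\sup_{0\le t\le H}\frac{u(t)^2}{1+\varphi(t)+t^2u'(t)/H},\qquad W(y)=\sup_{y\le x<\xi}x^2u'(x-\xi)\quad(y>0),$$

with $\sup\emptyset=0$. The first measures the effect of large gains. The second measures how steep $u$ is near the edge of its domain.

We call $u$ *regular* if $\lim_{t\to\infty}u(t)/t>0$, or if $tu'(t)\le\kappa u(t)$ for some $\kappa<1$ and all large $t$. The second alternative is the asymptotic elasticity condition of [19]. For regular $u$ we have $G(H)\asymp u(H)$, and $G(H)\le H$ always (Proposition 1).

### 2.2 Discounted MDPs and Learning Performance

The MDP has $S$ states, $A$ actions, known rewards $R(s,a)\in[0,1]$ and an unknown kernel $P$. Writing $\rho_{s,a}$ for the OCE under $P_{s,a}$, the optimal values solve

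$$Q^*(s,a)=R(s,a)+\gamma\rho_{s,a}(V^*),\qquad V^*(s)=\max_aQ^*(s,a).$$

The value $V^\pi$ of a stationary deterministic policy solves the same equation with $a=\pi(s)$. All values lie in $[0,H]$.

The learner knows the *graph*, that is, the sets $\Gamma_{s,a}=\operatorname{supp}P_{s,a}$. It makes at most $T$ calls to a generative model, possibly adaptively. It is *$(\varepsilon,\delta)$-value-correct* if, on every MDP, its output $Q$ satisfies $\|Q-Q^*\|\le\varepsilon$ with probability at least $1-\delta$. It is *$(\varepsilon,\delta)$-policy-correct* if its output $\pi$ satisfies $\|V^*-V^\pi\|\le\varepsilon$ with that probability.

## 3 Graph-Aware Value Iteration

For a finite set $\Gamma$, a distribution $\mu$ on $\Gamma$ and $X\in\mathbb R^\Gamma$, let $\underline X=\min_\Gamma X$. Define

$$J_\mu(\eta)=\eta+\mathbb E_\mu u(X-\eta),\qquad \rho^\Gamma_\mu(X)=\sup_{\eta\le\underline X+\xi}J_\mu(\eta),\tag{2}$$

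where states of zero mass are omitted from the expectation. If $\mu$ has support $\Gamma$, this is the ordinary OCE. Otherwise the constraint accounts for the successors that $\mu$ misses.

The functional $\rho^\Gamma_\mu$ is monotone and commutes with adding constants, so it is 1-Lipschitz. Also, $J_\mu(\underline X)\ge\underline X$ and $J_\mu\le\mathbb E_\mu X$. The function $J_\mu$ is nondecreasing below $\underline X$ and nonincreasing above $\max X$. Hence the supremum may be restricted to

$$I=[\underline X,\ \min\{\underline X+\xi,\max X\}].$$

> **Algorithm 1.**
> 1. Draw $N$ samples from each pair $(s,a)$ and form the empirical kernel $\widehat P$.
> 2. Let $\widehat\rho_{s,a}$ be (2) with $\Gamma=\Gamma_{s,a}$ and $\mu=\widehat P_{s,a}$.
> 3. Starting from $Q_0=H/2$, iterate $Q_{j+1}(s,a)=R(s,a)+\gamma\widehat\rho_{s,a}(\max_{a'}Q_j(\cdot,a'))$.
> 4. Return $Q_k$ and its greedy policy $\pi_k$.

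Without the constraint on $\eta$, this is MB-OCE-VI of [1].

## 4 Sample Complexity Analysis

**Theorem 1.** *Let $u\in\mathbb U_2$, $\varepsilon\in(0,H]$, $\delta\in(0,1)$ and $L=\log\frac{2SAH^2}{\varepsilon\delta}$. If $k\ge CHL$ and*

$$T=NSA\ \ge\ C\,\frac{SAH^2}{\varepsilon^2}\big[G(H)+W(c\varepsilon/H)\big]L,$$

*then Algorithm 1 is both $(\varepsilon,\delta)$-value-correct and $(\varepsilon,\delta)$-policy-correct.*

Table 1 gives examples. All are regular, so Theorem 2 below shows that each rate is optimal up to logarithms.

| Name | $u(t)$, equal to $-\infty$ for $t<-\xi$ | $\xi$ | Samples per state–action pair |
|---|---|---|---|
| Mean and worst case, $0<a<1$ | $at$ | 0 | $H^3/\varepsilon^2$ |
| Power, $0<r<1$ | $\frac{(1+t)^{1-r}-1}{1-r}$ | 1 | $H^{3-r}/\varepsilon^2$ |
| Logarithmic (reverse KL) | $\log(1+t)$ | 1 | $H^2/\varepsilon^2$ |
| Power, $1<r\le2$ (Hellinger: $r=2$) | $\frac{(1+t)^{1-r}-1}{1-r}$ | 1 | $H^2/\varepsilon^2$ |
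| Power, $r>2$ | $\frac{(1+t)^{1-r}-1}{1-r}$ | 1 | $(H/\varepsilon)^r$ |
| Total variation | $\min\{t,1\}$ | 1 | $H^2/\varepsilon^2$ |
| Essential infimum | $0$ | 0 | $0$ |

*Table 1: Minimax rates with a known graph, up to logarithms. Without the graph, none of these objectives is PAC-learnable.*

### 4.1 Comparison with Existing Sample Complexity Bounds

**General OCEs.** The policy learning bound of [1] is $\widetilde O(SAH^4u(-H)^2/\varepsilon^2)$, which is infinite when $H>\xi$. In Theorem 1 the horizon enters mainly through $u(+H)$.

**Total variation.** For a total variation ball of radius $\sigma$, the rate is $\widetilde\Theta(SAH^2\min\{H,1/\sigma\}/\varepsilon^2)$ [12]. There the adversary can reach the worst state in one step, which bounds the span of the value function by $O(1/\sigma)$. Here it is confined to the graph and the span can equal $H$, so a different argument is needed.

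Theorem 1 also gives a guarantee for the algorithm of [1].

**Corollary 1.** *Suppose all positive transition probabilities are at least $p_{\min}$. If, in addition to the conditions of Theorem 1, $N\ge p_{\min}^{-1}\log(S^2A/\delta)$, then MB-OCE-VI is $(\varepsilon,2\delta)$-correct in both senses without being given the graph.*

*Proof.* With probability at least $1-\delta$ every edge is observed, and then the two algorithms coincide. ∎

### 4.2 Proof of Theorem 1

For $\lambda\in(0,1/4]$, define

$$f(x)=(1-2\lambda)x+\frac{\lambda x^2}{2H},\qquad x\in[0,H].$$

This function is convex, $f(0)=0$, and $1-2\lambda\le f'\le1-\lambda$. Therefore

$$x-2\lambda H\le f(x)\le x,\qquad f(r+\gamma x)\le r+\gamma f(x)\quad(r\in[0,1]).\tag{3}$$

Put $K=3+\xi^2+t_0^2$ and

$$\Sigma=G(H)+\frac{8(1+|u(-\xi/2)|)}{\xi}\,W(\lambda\xi),$$

omitting the second term if $\xi=0$. If $\Sigma=0$, then $\rho$ is the essential infimum and $\widehat\rho=\rho$, so there is no sampling error. We assume $\Sigma>0$.

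The key lemma, proven in Appendix A, says that moving $f$ inside the OCE gains enough to absorb the sampling error.

**Lemma 1.** *Fix $X\in[0,H]^\Gamma$ and a distribution $p$ on $\Gamma$. Let $\widehat p$ be the empirical distribution of $N$ samples. With probability at least $1-2(1+H/\lambda)e^{-c_0N\lambda^2/(2\Sigma)}$,*

$$f(\rho^\Gamma_\mu(X))\le\rho^\Gamma_\nu(f(X))+K\lambda\qquad\text{for }(\mu,\nu)=(p,\widehat p)\text{ and }(\mu,\nu)=(\widehat p,p).$$

*Proof of Theorem 1.* Take $\lambda=\varepsilon/((2K+8)H)$. Let $\widehat Q$ be the fixed point of the iteration, which is a $\gamma$-contraction, and let $\widehat V=\max_a\widehat Q$. The choice of $k$ gives $\|Q_k-\widehat Q\|\le\lambda$. Hence $\widehat V(s)\le\widehat Q(s,\pi_k(s))+2\lambda$.

Following [5], for $w\in[0,H]$ let $X^{s,w}\in[0,H]^S$ solve the empirical Bellman equations with the equation at $s$ replaced by $X(s)=w$. This vector is independent of the samples drawn at $s$. It is 1-Lipschitz in $w$, and it equals $\widehat V$ when $w=\widehat V(s)$.

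At every $(s,a)$, apply Lemma 1 to $V^*$ and to each $X^{s,w}$ with $w\in\lambda\mathbb Z\cap[0,H]$. By the choice of $N$, all conclusions hold together with probability at least $1-\delta$. Replacing the nearest $X^{s,w}$ by $\widehat V$ costs at most $2\lambda$. Using (3), we obtain for all $(s,a)$

$$f(Q^*(s,a))\le R(s,a)+\gamma\widehat\rho_{s,a}(f(V^*))+K\lambda,\tag{4}$$

$$f(\widehat Q(s,a))\le R(s,a)+\gamma\rho_{s,a}(f(\widehat V))+(K+2)\lambda.\tag{5}$$

If $\mathcal T$ is any of our Bellman operators and $U\le\mathcal TU+e$ for a constant $e$, iteration shows that $U$ exceeds the fixed point of $\mathcal T$ by at most $He$. Apply this to (4) maximized over $a$, and to (5) at $a=\pi_k(s)$:

$$f(V^*)\le\widehat V+KH\lambda,\qquad f(\widehat V)\le V^{\pi_k}+(K+4)H\lambda.\tag{6}$$

By (3),

$$V^*\le\widehat V+(K+2)H\lambda\le V^{\pi_k}+(2K+8)H\lambda=V^{\pi_k}+\varepsilon.$$

For value learning, substitute (6) into (4) and (5), and use $V^{\pi_k}\le V^*$ and (3). This gives $\|Q^*-\widehat Q\|\le(K+6)H\lambda$, so $\|Q^*-Q_k\|\le\varepsilon$. ∎

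## 5 Lower Bounds

Throughout this section, $A\ge2$, $\delta\le1/4$, and the learner knows the graph. Proofs are in Appendix B.

### 5.1 Utilities without Full Domain

**Theorem 2.** *Let $u\in\mathbb U_2$, $H\ge C$, $S\ge C$ and $\varepsilon\le cH$. Every $(\varepsilon,\delta)$-value-correct or $(\varepsilon,\delta)$-policy-correct algorithm has*

$$T\ge c\,\frac{SAH^2}{\varepsilon^2}\big[u(H)+W(C\varepsilon/H)\big].$$

For utilities that are not regular, a larger construction recovers $G(H)$.

**Theorem 3.** *Let $u\in\mathbb U_2$, $H\ge C$, $S\ge H+1$ and $\varepsilon\le1$. Every $(\varepsilon,\delta)$-policy-correct algorithm has $T\ge c\,SAH^2G(H)/\varepsilon^2$.*

### 5.2 Utilities with Full Domain

**Theorem 4.** *Let $u\in\mathbb U_0\setminus\mathbb U_2$, $H\ge2$, $S\ge2$ and $\varepsilon\le H/20$. Every $(\varepsilon,\delta)$-value-correct or $(\varepsilon,\delta)$-policy-correct algorithm has $T\ge c\,SAH^3/\varepsilon^2$, where $c$ is an absolute constant.*

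### 5.3 Discussion of Bounds

Theorems 2 and 3 match Theorem 1 up to the logarithm and the constant inside $W$. That constant amounts to rescaling $\varepsilon$, and it does not affect the rate when $u'$ blows up like a power. Together the bounds identify when risk aversion lowers the horizon exponent.

**Corollary 2.** *Fix $u\in\mathbb U_0$, $A$, $\varepsilon$, $\delta$ and a sufficiently large $S$. As $H\to\infty$, the minimax sample complexity of value learning, or of policy learning, is $O(H^\beta)$ for some $\beta<3$ if and only if all of the following hold:*

1. *$\operatorname{dom}(u)\ne\mathbb R$;*
2. *$u(t)=O(t^\kappa)$ as $t\to\infty$, for some $\kappa\in(0,1)$;*
3. *$u'(x-\xi)=O(x^{-r})$ as $x\downarrow0$, for some $r<3$.*

*Proof.* Suppose the complexity is $O(H^\beta)$ with $\beta<3$. Theorem 4 forces $u\in\mathbb U_2$. Theorem 2 then gives $u(H)=O(H^{\beta-2})$ and, if $\xi>0$, $u'(C\varepsilon/H-\xi)=O(H^\beta)$. If $\xi=0$, condition 3 is automatic.

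Conversely, conditions 1 and 2 give $u\in\mathbb U_2$. Proposition 1(i) with $\tau=H^{1/(1+\kappa)}$ gives $G(H)=O(H^{2\kappa/(1+\kappa)})$. Condition 3 gives $W(c\varepsilon/H)=O(1+H^{r-2})$. Now apply Theorem 1. ∎

## 6 Concluding Remarks

The transition graph is the only obstacle to PAC learning under recursive OCEs. Once it is known, value iteration with a cap on $\eta$ attains the optimal rate. Along the power family, the cost of learning first falls and then rises as risk aversion grows.

Some gaps remain. For non-regular utilities, the difference between $u(H)$ and $G(H)$ is closed only for policy learning in the range of Theorem 3. We have also not optimized the logarithms or the dependence of the constants on $u$.

## Appendix A: Missing Lemmas for the Upper Bound

**Lemma 2.** *For $-(1-\lambda)\xi\le t\le H$,*

$$u(t)^2\le\Sigma\big(1+\varphi(t)+t^2u'(t)/H\big)\qquad\text{and}\qquad u(t)\ge-\Sigma/\lambda.$$

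*Proof.* For $t\ge0$ this follows from the definition of $G$. Let $t<0$, so that $\xi>0$, and write $z=u'(t)$ and $W=W(\lambda\xi)$. For $t+\xi\le x<\xi$ we have $u'(x-\xi)\le\min\{z,W/x^2\}$. Hence

$$|u(t)|\le\int_{\lambda\xi}^\infty\min\{z,W/x^2\}\,dx\le\min\Big\{2\sqrt{Wz},\ \frac{W}{\lambda\xi}\Big\}.$$

The second bound gives $u(t)\ge-\Sigma/\lambda$. The tangent at $t$ lies above $u$ at $-\xi/2$, so $z\le\frac2\xi(\varphi(t)+|u(-\xi/2)|)$. Therefore $u(t)^2\le4Wz\le\Sigma(1+\varphi(t))$. ∎

**Proof of Lemma 1.** Let $\mathcal N=I\cap(\underline X+\lambda\mathbb Z)$, a set of at most $1+H/\lambda$ points. Put $\theta=c_0\lambda/(2\Sigma)$. For $\eta\in\mathcal N$, let $\kappa=f'(\eta)$ and define the following functions on $\Gamma$:

$$t=X-\eta,\qquad \tilde t=f(X)-f(\eta)=\kappa t+\frac{\lambda t^2}{2H},\qquad Z=u(\tilde t).$$

The mean value theorem shows that $\tilde t$ has the sign of $t$ and that $|\tilde t|\le(1-\lambda)|t|$. Since $-\xi\le t\le H$, Lemma 2 applies to $\tilde t$. In particular, $\theta Z\ge-1/2$.

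*Step 1: concentration.* For $x\ge-1/2$ we have $e^{x-x^2}\le1+x$ and $e^{-x}\le1-x+x^2$. Thus

$$\mathbb E_pe^{\theta(Z-\theta Z^2)}\le e^{\theta\mathbb E_pZ},\qquad \mathbb E_pe^{-\theta Z}\le e^{-\theta\mathbb E_p[Z-\theta Z^2]}.$$

By Chernoff's method, for each order of $(\mu,\nu)$ the inequality

$$\mathbb E_\mu[Z-\theta Z^2]\le\mathbb E_\nu Z+\lambda\tag{7}$$

fails with probability at most $e^{-N\theta\lambda}$. A union bound shows that, with the stated probability, (7) holds for both orders and all $\eta\in\mathcal N$.

*Step 2: expanding $f$.* Let $\eta$ maximize $J_\mu$ over $\mathcal N$. Since $u$ is nondecreasing, rounding a point of $I$ down to $\mathcal N$ lowers $J_\mu$ by at most $\lambda$. Also $\underline X\in\mathcal N$. Hence

$$\max\{\underline X,\ \rho^\Gamma_\mu(X)-\lambda\}\le J_\mu(\eta)\le H.$$

So $b:=\mathbb E_\mu u(t)=J_\mu(\eta)-\eta$ is at least $-\xi$, which implies $b^2\le\xi^2+\mathbb E_\mu[u(t)_+^2]$. Moreover,

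$$f(\rho^\Gamma_\mu(X))\le f(\eta+b)+\lambda=f(\eta)+\kappa b+\frac{\lambda b^2}{2H}+\lambda.\tag{8}$$

*Step 3: the gain from concavity.* Write $z=u'(\tilde t)$, $\varphi=\varphi(\tilde t)$ and $\psi=\varphi+zt^2/(2H)\ge0$. The tangent at $\tilde t$ gives $u(t)\le\varphi+zt$, while $Z=\varphi+z\tilde t$. Since $0<\kappa\le1-\lambda$,

$$\kappa u(t)\le Z-\lambda\psi.$$

For $t\ge t_0$, (1) gives $u(t)^2\le(1-c_0)t(\varphi+zt)\le2H(1-c_0)\psi$. For $t<t_0$ we have $u(t)_+\le t_0$. In both cases,

$$\frac{u(t)_+^2}{2H}\le t_0^2+(1-c_0)\psi.$$

Substituting these two estimates into (8) yields

$$f(\rho^\Gamma_\mu(X))\le f(\eta)+\mathbb E_\mu[Z-c_0\lambda\psi]+(1+\xi^2+t_0^2)\lambda.$$

Lemma 2 and $|\tilde t|\le|t|$ give $Z^2\le\Sigma(1+2\psi)$, so $c_0\lambda\psi\ge\theta Z^2-\lambda$. By (7),

$$f(\rho^\Gamma_\mu(X))\le f(\eta)+\mathbb E_\nu u\big(f(X)-f(\eta)\big)+K\lambda.$$

Finally, $f(\eta)\le f(\underline X)+\xi$. So $f(\eta)$ is feasible in the definition of $\rho^\Gamma_\nu(f(X))$, and the lemma follows. ∎

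## Appendix B: Lower Bounds

### B.1 A Template Construction

A *block* is an MDP with one decision state $s$. All other transitions are deterministic and independent of the action, and rewards depend only on the state. An action at $s$ with parameter $p\in(0,1)$ moves to a fixed *rare* successor with probability $p$, and to another fixed successor otherwise. The graph does not depend on $p$.

Let $F(p)$ be the value at $s$ when that action is used. For a fixed value vector, the OCE is finite and convex in $p$, hence continuous on $(0,1)$. By contraction, $F$ is continuous as well.

**Lemma 3.** *Consider a block with $m\le S$ states, and let $\bar p\le1/2$. Suppose $F$ takes two values on $(0,\bar p]$ that differ by at least $\Delta\ge5\varepsilon$. Then value learning and policy learning both require*

$$T\ge c\,\frac{SA}{m}\cdot\frac{\Delta^2}{\bar p\,\varepsilon^2},$$

*where $c$ is an absolute constant.*

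*Proof.* Divide the interval between the two parameters into $\lfloor\Delta/(5\varepsilon)\rfloor$ pieces of equal length in $\sqrt p$. Some piece has endpoints $p_0,p_2$ with

$$F(p_2)-F(p_0)\ge5\varepsilon,\qquad |\sqrt{p_0}-\sqrt{p_2}|\le10\varepsilon\sqrt{\bar p}/\Delta.$$

Choose $p_1$ with $F(p_1)$ halfway between these two values.

Take $\lfloor S/m\rfloor$ disjoint blocks and pad with absorbing states. In the null MDP, action 1 has parameter $p_1$ in every block and all other actions have $p_0$. There are $n\ge SA/(4m)$ pairs with parameter $p_0$, and one of them is queried at most $T/n$ times in expectation. The alternative MDP changes the parameter of this pair to $p_2$. No policy and no $Q$-value is $\varepsilon$-correct for both MDPs.

Let $N=\lfloor8T/n\rfloor$. Consider the event that this pair is queried at most $N$ times and the output is correct for the null. Its probability is at least $5/8$ under the null, by Markov's inequality, and at most $1/4$ under the alternative.

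If all samples are drawn in advance, the event depends on the changed pair only through its first $N$ samples. The Hellinger bound on total variation, with $p_0,p_2\le1/2$, therefore gives

$$(3/8)^2\le2N(\sqrt{p_0}-\sqrt{p_2})^2\le200N\varepsilon^2\bar p/\Delta^2.$$

Since $T\ge nN/8$, the claim follows. ∎

### B.2 Proof of Theorem 2

We prove the two terms separately.

*The term $u(H)$.* We may assume $u(1)>0$, since otherwise $u(H)=0$. Let $s$ have reward 0. Its rare successor is absorbing with reward 1, and its other successor is $s$ itself. From $\rho\le\mathbb E$ we get $F(p)\le pH^2$, so $F(p)\to0$ as $p\to0$.

Choosing $\eta=F$ in the Bellman equation gives $F\ge\gamma Hp\,u(H-F)$. If $F\le H/2$, then $u(H-F)\ge u(H)/2$. Since $\gamma\ge1/2$, the choice $\bar p=1/(2+u(H))$ gives $F(\bar p)\ge H\bar p\,u(H)/4$ in either case.

Apply Lemma 3 with $\Delta=H\bar p\,u(H)/5$. As $\bar p\,u(H)\ge u(1)/3$, we have $\Delta\ge cH$ and $\Delta^2/\bar p\ge cH^2u(H)$.

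*The term $W$.* Assume $\xi>0$. Let $\ell=\lceil2(\xi+t_0)\rceil$ and $H\ge2\ell$. The state $s$ has reward 0 and enters one of two paths of $\ell$ states, both of which return to $s$. Rewards are 0 on the rare path and 1 on the other. The values of the two successors differ by $d=\sum_{j<\ell}\gamma^j\ge\xi+t_0$. Thus

$$F(p)=\frac{\gamma}{1-\gamma^{\ell+1}}\,g(p),\qquad g(p)=\sup_{0\le\eta\le\xi}\{\eta+(1-p)u(d-\eta)+pu(-\eta)\}.$$

The prefactor is at least $H/(2\ell+2)$.

Let $g_0=\xi+u(d-\xi)$. Fixing $\eta<\xi$, letting $p\to0$, and then letting $\eta\uparrow\xi$ shows that $\liminf_{p\to0}g(p)\ge g_0$. On the other hand, by (1), the objective at $\eta=\xi-y$ is at most

$$g_0-c_0y-p|u(y-\xi)|.$$

Fix $x\in(0,\xi)$, and let $z=u'(x-\xi)\ge1$ and $\bar p=1/(2z)$. If $y\ge x/2$, then $c_0y\ge c_0x/2$. If $y<x/2$, concavity gives $|u(y-\xi)|\ge zx/2$. Hence $g(\bar p)\le g_0-c_0x/4$.

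Lemma 3 now applies with $\Delta=c_0xH/(10\ell+10)$, provided $x\ge C\varepsilon/H$. It yields $T\ge cSAH^2x^2z/\varepsilon^2$. Take the supremum over $x$. ∎

### B.3 Proof of Theorem 3

Fix $t\in(0,H]$, and put

$$\Lambda=1+\varphi(t)+t^2u'(t)/H,\qquad \bar p=\frac1{512(1+\xi)\Lambda}.$$

It suffices to show $T\ge cSAH^2\bar p\,u(t)^2/\varepsilon^2$. If $\bar p\,u(t)\le2$, this follows from Theorem 2. So assume $\bar p\,u(t)>2$, which also gives $t>2$.

*Step 1: parameters.* For $\tau\ge0$, let $g(p,\tau)$ be the OCE of a variable equal to $\tau$ with probability $p$ and to 0 otherwise:

$$g(p,\tau)=\sup_{0\le\eta\le\xi}\{\eta+(1-p)u(-\eta)+pu(\tau-\eta)\}.$$

Then $pu(\tau)\le g(p,\tau)\le p\min\{\tau,u(\tau)+\xi\}$. In $p$, the function $g$ is convex with limit 0 at 0. In $\tau$, it is concave and nondecreasing.

Set $d=t/\lceil t/g(\bar p,t)\rceil$. Then $t/d$ is a positive integer, and $1\le\bar p\,u(t)/2\le d\le g(\bar p,t)$. By continuity, choose $p\le\bar p$ with $g(p,t)=d$.

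Let $q$ be the right derivative of $g(p,\cdot)$ at $t$. Concavity gives $qt\le d$. For $\eta\in[0,\xi]$ and $h>0$ we have $u(t+h-\eta)-u(t-\eta)\ge u(t+h)-u(t)$, so $q\ge pu'(t)$. Combining these facts with $d\le p(u(t)+\xi)$ gives

$$0\le d-qt\le p(\varphi(t)+\xi)\le\frac1{512},\qquad qt^2\le td\le\frac H{512}.\tag{9}$$

In particular, $d\le t\le H/512$.

*Step 2: the ladder.* The states are the points $x\in d\mathbb Z\cap[0,H]$, with reward $(1-\gamma)x$. There are at most $H+1$ of them. States outside $[H/8,7H/8]$ are absorbing.

Every other state has one *good* action, which moves to $x-d+t$ with probability $p$ and to $x-d$ otherwise. The remaining actions use $(1-\alpha)p$ in place of $p$, where $\alpha=960\varepsilon/(dH)$. We have $\alpha<1$ because $H\ge C$. Convexity gives $g((1-\alpha)p,\tau)\le(1-\alpha)g(p,\tau)$, so the Bellman equation is solved by $V^*(x)=x$.

Call the states in $[3H/8,5H/8]$ *central*, and let $n_0$ be their number. Since $H/d\ge512$, the ladder has at most $5n_0$ states, of which at most $3n_0$ lie in $[H/4,3H/4]$.

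*Step 3: an $\varepsilon$-optimal policy finds most good actions.* Let $\pi$ be $\varepsilon$-optimal, and let $D(x)=x-V^\pi(x)\in[0,\varepsilon]$. Let $\chi(x)$ indicate that $\pi(x)$ is not good.

At a non-absorbing $x$, the values of the two successors under $\pi$ differ by

$$\tau=t-D(x-d+t)+D(x-d)\ge t/2.$$

Concavity gives $d/2\le g(p,\tau)\le d+q(\tau-t)$. The Bellman equation for $\pi$ then implies

$$D(x)\ge\gamma\Big[(1-q)D(x-d)+qD(x-d+t)+\frac{\alpha d}2\chi(x)\Big].\tag{10}$$

Let $Y_j$ be the random walk from 0 with steps $t-d$ (probability $q$) and $-d$ (otherwise). Put $M=\lfloor H\rfloor$. By (9), over $M$ steps its drift is at most $H/512$ in absolute value and its variance is at most $H^2/512$. By Kolmogorov's inequality, the event $E=\{\max_{j\le M}|Y_j|\le H/8\}$ has probability at least $1/2$.

Iterate (10) until time $M$ or until an absorbing state is reached, using $D\ge0$ and $\gamma^M\ge1/4$. For $x\in[H/4,3H/4]$ this gives

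$$D(x)\ge\frac{\alpha d}8\,\mathbb E\Big[\mathbf 1_E\sum_{j<M}\chi(x+Y_j)\Big].$$

Sum over these $x$. On $E$, for each $j$, the points $x+Y_j$ cover all central states. If $\pi$ misses the good action at $B$ central states, we obtain $3n_0\varepsilon\ge\alpha dHB/32$. Hence $B\le n_0/10$.

*Step 4: counting samples.* Take as many disjoint ladders as fit, and pad with absorbing states. There are $n\ge S/10$ central states in total. Draw the good actions independently and uniformly. By Step 3, a correct algorithm finds them at an expected fraction of at least $\frac34\cdot\frac9{10}$ of the central states.

At most $n/20$ states are queried more than $N=\lfloor20T/n\rfloor$ times. So there is a central state $x$ at which, with probability at least $5/8$, the algorithm makes at most $N$ queries and outputs the good action. Modify the algorithm to abort just before query number $N+1$ at $x$.

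We finish with the averaging argument of [20]. Let $\mathbb P_0$ be the law under which all actions at $x$ have parameter $(1-\alpha)p$, and let $N_a$ count the queries to $(x,a)$. The divergence from $\mathrm{Ber}((1-\alpha)p)$ to $\mathrm{Ber}(p)$ is at most $2\alpha^2p$. The chain rule and the inequalities of Pinsker and Jensen give

$$\frac58\le\frac1A\sum_a\Big(\mathbb P_0(\pi(x)=a)+\sqrt{\alpha^2p\,\mathbb E_0N_a}\Big)\le\frac12+\sqrt{\frac{\alpha^2pN}{A}}.$$

Therefore $T\ge nN/20\ge cSAH^2d^2/(p\varepsilon^2)$. Since $d^2/p\ge\bar p\,u(t)^2/4$, the proof is complete. ∎

### B.4 Proof of Theorem 4

We may assume $u\in\mathbb U_1$, since the expectation is also generated by $u(t)=t$. We use the self-loop underlying the instance of [4]. The state $s$ has reward 1, its rare successor is absorbing with reward 0, and its other successor is $s$.

Choosing $\eta=F$ gives $F(p)\ge H(1-p|u(-H)|)$. Because $u(-H)$ is finite, $F(p)\to H$ as $p\to0$. At $\bar p=1/H$, the inequality $\rho\le\mathbb E$ gives $F(\bar p)\le H/(1+\gamma)\le2H/3$. Apply Lemma 3 with $\Delta=H/4$. ∎

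## Appendix C: Auxiliary Results

**Proposition 1.** *Let $u\in\mathbb U_2$ and $H\ge1$.*

*(i) For every $\tau>0$,*

$$\frac{u(H)^2}{1+u(H)}\le G(H)\le\min\Big\{H,\ \max\Big\{u(\tau)^2,\frac{Hu(\tau)}\tau\Big\}\Big\}.$$

*(ii) If $u$ is regular, then $c\,u(H)\le G(H)\le C\,u(H)$.*

*Proof.* (i) The lower bound is the choice $t=H$. For $0<t\le H$, the denominator in the definition of $G$ is at least $1+tu(t)/H$. The ratio is therefore at most $\min\{u(t)^2,Hu(t)/t\}$. The upper bounds follow because $u(t)$ is nondecreasing, while $u(t)/t$ is nonincreasing and at most 1.

(ii) If $u(1)=0$, both sides vanish. Otherwise the lower bound follows from (i) and $u(H)\ge u(1)$. If $\lim_{t\to\infty}u(t)/t>0$, then $G(H)\le H\le Cu(H)$. If instead $tu'(t)\le\kappa u(t)$ for large $t$, then $1+\varphi(t)\ge c\,u(t)$ for all $t\ge0$, and again $G(H)\le Cu(H)$. ∎
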